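# A Sharp Approximation Threshold for Federated Soft Poly-Level Learning with Strongly Convex Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Poly-level learning (PLL) nests $n\ge4$ optimization problems. In soft PLL, each lower level only has to come within distance $\delta$ of a minimizer, and each level optimizes over the softened levels below it. We determine how accurately this problem can be solved efficiently when the objectives and exact responses are smooth and every level of the exact problem is strongly convex. For fixed $n$ and small $\delta$, the threshold is $\Theta(\delta^{2^{3-n}})$. Solving the exact problem attains this accuracy with polynomial communication, and in polynomial time for quadratic objectives. Improving on it by more than a constant factor requires $\Omega(2^{d-n})$ bits between two workers in total dimension $d$. The same improvement is $\Sigma^{\mathrm P}_{n-3}$-hard for well-conditioned convex quadratic objectives, and PSPACE-hard when $n$ is part of the input. In the hard instances every exact response is identically zero, so the tolerance alone creates the difficulty. The lower bounds concern global accuracy in the worst case.

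**Index Terms**—Multi-level optimization, federated learning, soft constraint, hardness of approximation, communication complexity.

## I. Introduction

Multi-level optimization describes learning pipelines in which one training problem is posed over the solution of another. Examples include hyperparameter tuning, data reweighting and adversarial training [1], [2]. Jiao, Yang and Huang [1] use the name poly-level learning for the case of $n\ge4$ levels:

$$
\min f_1(x)\quad\text{s.t.}\quad x_2\in\arg\min f_2\quad\text{s.t.}\quad\cdots\quad\text{s.t.}\quad x_n\in\arg\min f_n . \tag{1}
$$

They study it over a network of workers who keep their data.

**Softness as a response to hardness.** Linear $n$-level programming is $\Sigma^{\mathrm P}_{n-1}$-complete [3], [4]. The framework of [1] does not insist on exact lower-level optimality. It admits any decision close to a minimizer, relaxes the levels recursively from the bottom, and approximates the resulting sets by nonlinear cuts. Its convergence theorem gives a Pareto stationary point of a penalized surrogate whose cuts are frozen after finitely many iterations. It does not bound the error for the soft problem or for (1).

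This leaves a basic question: *how accurately can the soft problem itself be solved with polynomial computation or communication?*

We answer it, up to a constant factor for each fixed $n$, when the exact problem is smooth and strongly convex at every level. Let every level have tolerance $\delta$. Our contributions are as follows.

**1)** For small $\delta$, softening changes the optimal value by $O(\delta^{2^{3-n}})$. The exact solution solves the soft problem to this accuracy and can be found with polynomial communication (Theorem 1).

**2)** For $n\ge4$, accuracy $10^{-6}\delta^{2^{3-n}}$ is $\Sigma^{\mathrm P}_{n-3}$-hard. This holds for convex quadratic objectives with Hessian norms at most $5$ and zero exact responses, even if only the last level is soft (Theorem 2).

**3)** For $n\ge3$ and smooth objectives, accuracy $\delta^{2^{3-n}}/50$ needs exponentially many bits in the dimension, for every randomized protocol (Theorem 3).

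Thus, in the worst case over this class, an efficient method for soft PLL can do essentially no better than ignoring the tolerances.

## II. Related Work

### A. Distributed Nested Optimization

Gradient methods are available for bilevel problems [5], trilevel problems [6], general multi-level problems [7] and chains of implicit responses [8]. Cutting-plane methods handle federated trilevel [9] and poly-level [1] problems through relaxations. These works analyze particular algorithms. Our communication bound applies to all protocols, whatever cuts or gradients they exchange.

### B. Inexact Lower Levels

Beck et al. [10] show that an arbitrarily small feasibility tolerance can cause an arbitrarily large error in a bilevel problem with a nonconvex lower level. Royset [11] studies stable approximations of optimistic bilevel problems. For a single strongly convex problem, it is classical that a perturbation of size $s$ moves the minimizer by $O(\sqrt s)$, and a perturbation with Lipschitz constant $s$ moves it by $O(s)$ [12, Sec. 4.4]. Our upper bound iterates these two estimates.

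Closest in aim is the work of Besançon, Anjos and Brotcorne [13]. For several classes, including mixed-integer linear problems, they show that robustness to a near-optimal follower preserves the level of the polynomial hierarchy. We show that with a Euclidean distance tolerance and quadratic objectives, a trivial problem can become hard for any prescribed level.

### C. Hardness of Multi-level Optimization

Encoding one quantifier per level goes back to Jeroslow [3], and Sugishita and Carvalho [4] prove the matching upper bound for linear programs. Bolte et al. [14] prove $\Sigma_2^{\mathrm P}$-hardness for polynomial bilevel programs. These reductions use many inequality constraints or polynomials of higher degree, and the exact problem is the hard one. Our instances have no constraints other than the tolerances. Their inapproximability gap also matches an algorithm.

## III. Federated Soft Poly-Level Learning

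### A. Level-wise Soft Constraints

A server communicates with $M$ workers. Worker $j$ holds functions $f_{i,j}$ of $x=(x_1,\dots,x_n)\in\mathbb R^d$. Put $f_i=\sum_j f_{i,j}$ for $i\ge2$ and $f_1=\frac1M\sum_jf_{1,j}$.

For a function $V$, let $\operatorname{Argmin}V$ be the set of limit points of its minimizing sequences. This set is closed, and it is the usual argmin when $V$ is lower semicontinuous. We use it because softening creates jumps, after which an infimum need not be attained.

Fix tolerances $\delta_2,\dots,\delta_n\ge0$. Starting from $S_{n+1}=\mathbb R^d$, define

$$
\begin{aligned}
V_i(x_{\le i})&=\inf\{f_i(x): x\in S_{i+1}\text{ extends }x_{\le i}\},\\
A_i(x_{<i})&=\operatorname{Argmin}V_i(x_{<i},\cdot),\\
S_i&=\{x\in S_{i+1}:\operatorname{dist}(x_i,A_i(x_{<i}))\le\delta_i\}\qquad(i\ge2).
\end{aligned}\tag{2}
$$

The soft optimal value is $\mathrm{val}=\inf V_1$. We call elements of $A_i$ *responses*.

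The number $\delta_i^2$ is the tolerance $\varepsilon_i$ of [1]. In (2) each level chooses the deeper variables within their soft constraints. This is the usual optimistic reading of the recursion in [1]. Remark 1 treats the pessimistic reading.

### B. Solving Through the Exact Problem

For the exact problem, define recursively the reduced objective $F_i(x_{\le i})$ and the exact response $y_i(x_{<i})$. The function $F_i$ is $f_i$ with all deeper variables replaced by their exact responses, and $y_i$ minimizes $F_i(x_{<i},\cdot)$. Write $\hat x(x_1)$ for $x_1$ followed by its exact responses. Set

$$
\Delta=\delta_2+\sum_{i=3}^n\delta_i^{\,2^{3-i}}. \tag{3}
$$

**Algorithm 1.** The server minimizes $F_1$ to accuracy $\Delta$ and returns the point found and its value. It evaluates each $F_i$ by recursively minimizing the deeper reduced objectives with the ellipsoid method. Workers only report rounded function values. For explicitly given quadratics, the server instead eliminates $x_n,\dots,x_1$ by linear algebra.

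### C. Overview of the Hard Instances

With $f_n=\|x_n\|^2$, the last tolerance gives level $n-1$ a free vector in a ball of radius $\delta_n$. Its response can then vary sharply by an amount of order $\delta_n$.

A jump of size $s$ at one level makes it worthwhile for the level above to move a distance of order $\sqrt s$. Each level therefore passes one bit upward, by moving or staying, and the signal grows by a square root at every step.

The main difficulty is to test a Boolean formula with a single ball while keeping this full amplification. Lemma 2 does so with tangent lines to a concave function. They give level $n-2$ many exactly tied choices, and a small perturbation selects among them according to the formula.

## IV. Theoretical Analyses

**Definition 1 (Accuracy).** The soft problem is *solved to accuracy $\epsilon$* by either a number within $\epsilon$ of $\mathrm{val}$, or a point $x_1$ with $V_1(x_1)\le\mathrm{val}+\epsilon$. Our upper bound delivers both, and our lower bounds apply to each.

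**Assumption 1 (Regular exact problem).** There are $L,\mu>0$ such that:

1. Every $f_{i,j}$ and $f_i$ has an $L$-Lipschitz gradient, and its value and gradient at $0$ have norm at most $L$.
2. Every $F_i(x_{<i},\cdot)$, $1\le i\le n$, is $\mu$-strongly convex.
3. For $i\ge2$, the map $y_i$ is differentiable, $y_i$ and its Jacobian are $L$-Lipschitz, and $\|y_i(0)\|\le L$.

**Theorem 1 (Accuracy Above the Threshold).** Under Assumption 1 there are $C,\Delta_0>0$, depending only on $n,L,\mu$, such that the following hold whenever $\Delta\le\Delta_0$.

(a) Every $x_1$ extends to a point of $S_2$, and every $x\in S_2$ satisfies
$$\|x-\hat x(x_1)\|\le C\Delta(1+\|x_1\|).$$
Moreover, $|\mathrm{val}-\min F_1|\le C\Delta$.

(b) For fixed $n,L,\mu$ and $\Delta>0$, Algorithm 1 solves the soft problem to accuracy $C\Delta$ using $M\cdot\mathrm{poly}(d,\log M,\log\frac1\Delta)$ bits. For rational quadratic objectives it runs in polynomial time.

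*Proof:* See Appendix A.

*Discussion.* Part (a) bounds the change in each worker's top objective $f_{1,j}$ by $O(\Delta(1+\|x_1\|)^2)$, so it also covers conflicting objectives. In the lower bounds below, all workers share one top objective. Pareto optimality then coincides with optimality.

**Theorem 2 (Computational Complexity).** Suppose we are given $n\ge4$, rational $\delta_2,\dots,\delta_n\in[0,1]$ with $\delta_n>0$, and a quantified Boolean sentence with $n-3$ alternating blocks, the first existential. In polynomial time one can construct an $n$-level instance such that:

1. All objectives are rational convex quadratics, and Assumption 1 holds with $L=5$, $\mu=2$.
2. All exact responses are identically zero.
3. Solving the soft problem to accuracy $10^{-6}\delta_n^{2^{3-n}}$ decides the sentence.

Hence this accuracy is $\Sigma^{\mathrm P}_{n-3}$-hard for each fixed $n\ge4$, and PSPACE-hard when $n$ is part of the input.

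*Proof:* See Appendix B.

*Discussion.* Once $n\ge3+\log_2\log_2(1/\delta_n)$, we have $\delta_n^{2^{3-n}}\ge\frac12$. For unbounded depth, even an exponentially small tolerance therefore makes constant accuracy PSPACE-hard.

**Theorem 3 (Communication Complexity).** Let $n\ge3$, $d>n$ and $\delta_2,\dots,\delta_n\in[0,1]$ with $\delta_n>0$. There is a family of two-worker instances in dimension $d$ with $C^\infty$ objectives and zero exact responses, satisfying Assumption 1 with $L=5$, $\mu=2$. Any randomized protocol that solves every instance of the family to accuracy $\delta_n^{2^{3-n}}/50$, with probability at least $2/3$, communicates $\Omega(2^{d-n})$ bits in the worst case.

*Proof:* See Appendix C.

*Discussion.* If $\delta_i\le\delta_n=\delta\le1$ for all $i$, then $\Delta\le n\delta^{2^{3-n}}$. For fixed $n$ and small $\delta$, the three theorems thus match up to a constant factor.

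Each term of (3) with $i\ge3$ is necessary. To see this, take the $i$-level instances of Theorem 3 and append levels $f_l=x_l^2$ on which nothing else depends. These instances share one exact value, while their soft values differ by $\Omega(\delta_i^{2^{3-i}})$. To keep the softening error below $\epsilon$ in the worst case, level $i\ge3$ needs a tolerance of order $\epsilon^{2^{i-3}}$. With $\delta_2=O(\epsilon)$, such tolerances also suffice.

The restriction $n\ge4$ in Theorem 2 is necessary unless $\mathrm P=\mathrm{NP}$.

**Proposition 1.** For $n\le3$, rational tolerances and rational quadratic objectives satisfying Assumption 1, one can decide in polynomial time whether some $x\in S_2$ has $f_1(x)$ at most a given rational number.

*Proof:* See Appendix D.

**Remark 1 (Pessimistic softness).** Replace the infimum defining $V_i$ by a supremum. Theorem 1 still holds. Theorem 2 also holds, with other absolute constants $L,\mu$ and with $f_{n-1}$ no longer convex. See Appendix D.

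## V. Conclusion and Future Work

For smooth PLL with strongly convex exact levels, level-wise softening has a sharp approximation threshold of order $\delta^{2^{3-n}}$. The exact solution reaches this threshold. Going beyond it requires exponential communication, and is hard for the polynomial hierarchy even for quadratic objectives.

These results do not contradict the stationarity guarantee of [1], which concerns a surrogate. They also do not cover responses defined by a fixed number of gradient steps. In our hard instances, $f_{n-1}$ has a small gradient in $x_n$ at the exact responses. A natural next step is to determine how much a lower bound on such gradients improves the threshold.

## Appendix A: Detailed Proofs for Theorem 1

Constants $C$ depend only on $n,L,\mu$ and may change from line to line. We take $\Delta_0\le1$.

Use the coordinates $e_1=x_1$ and $e_i=x_i-y_i(x_{<i})$. The inverse map $X:e\mapsto x$ and its Jacobian are $C$-Lipschitz, and $\|X(0)\|\le C$. Hence $g_i=f_i\circ X$ satisfies

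$$
\|\nabla g_i(e)\|\le C(1+\|e\|),\qquad
\|\nabla g_i(e)-\nabla g_i(e')\|\le C(1+\|e\|)\|e-e'\|. \tag{4}
$$

Also $g_i(e_{\le i},0)=F_i(x_{\le i})$. For $i\ge2$, this function is $\mu$-strongly convex in $e_i$ and minimized at $e_i=0$.

Put $\alpha_i=\sum_{l>i}\delta_l^{2^{i+1-l}}$. Then $\Delta=\delta_2+\alpha_2$, and

$$
\sum_{l>i}\delta_l\le\alpha_i,\qquad \alpha_{i+1}\le\alpha_i^2\le\alpha_i .
$$

**Claim.** For $i\ge2$ and every history, $A_i$ is nonempty, and its elements satisfy $\|e_i\|\le C\alpha_i(1+\|e_{<i}\|)$.

The claim is clear for $i=n$. Suppose it holds for all deeper levels. Fix $e_{<i}$, write $t=e_i$, and set $\Lambda=1+\|e_{<i}\|+\|t\|$.

In a feasible tail, each $e_l$ is a response plus a vector $w_l$ with $\|w_l\|\le\delta_l$. Every such choice of $w=(w_l)_{l>i}$ occurs. Applying the claim successively to $l=i+1,\dots,n$ gives $\|e_{>i}-w\|\le C\alpha_{i+1}\Lambda$. By (4),

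$$
|V_i(t)-W(t)|\le C\alpha_{i+1}\Lambda^2,\qquad W(t):=\min_w g_i(e_{<i},t,w).
$$

For each $w$, integrate $\nabla_tg_i$ along the segment from $0$ to $t$ and compare with $w=0$. By (4) and strong convexity,

$$
g_i(e_{<i},t,w)-g_i(e_{<i},0,w)\ge\tfrac\mu2\|t\|^2-C\alpha_i\Lambda\|t\|. \tag{5}
$$

The same lower bound holds for $W(t)-W(0)$. Young's inequality and $\alpha_{i+1}\le\alpha_i^2$ now give

$$
V_i(t)-V_i(0)\ge\tfrac\mu4\|t\|^2-C\alpha_i^2\Lambda^2
\ge\tfrac\mu8\|t\|^2-C\alpha_i^2(1+\|e_{<i}\|)^2 ,
$$

where the last step holds for small $\Delta_0$. So minimizing sequences are bounded, and their limit points obey the claimed bound. This proves the claim.

For $x\in S_2$, the claim gives $\|e_{>1}\|\le C\Delta(1+\|x_1\|)$, which proves the first part of (a). It follows that

$$
|V_1(x_1)-F_1(x_1)|\le C\Delta(1+\|x_1\|)^2 .
$$

The minimizer $x_1^*$ of $F_1$ has norm at most $C$. For small $\Delta_0$, strong convexity absorbs the quadratic part of the error, so $V_1\ge\min F_1-C\Delta$ everywhere. If $F_1(x_1)\le\min F_1+\Delta$, then $\|x_1\|\le C$ and $V_1(x_1)\le\min F_1+C\Delta$. This proves the rest of (a) and the accuracy in (b).

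For the cost, we use [15, Thm. 4.3.13]: a convex function that can be evaluated to any requested precision can be approximately minimized over a ball in oracle-polynomial time. We argue by downward induction on $i$.

If $F_i$ can be evaluated with polynomially many calls, then so can $y_i$. Indeed, $y_i$ lies in the ball of radius $L(1+\|x_{<i}\|)$, and strong convexity converts value accuracy into distance. Lipschitz continuity then allows $F_{i-1}$ to be evaluated from $y_i,\dots,y_n$.

For fixed $n$, both the number of calls and their precision are polynomial. Each call costs one broadcast point and $M$ rounded values. For quadratics, the $n$ eliminations take polynomial time for fixed $n$. ∎

## Appendix B: Detailed Proofs for Theorem 2

Let $m=n-3$ and $\delta=\delta_n$. The input is $\exists z_1\forall z_2\cdots Qz_m\,\varphi$, with $z_k\in\{0,1\}^N$. Deciding it is $\Sigma_m^{\mathrm P}$-complete for fixed $m$ and PSPACE-complete in general [16]. Levels $1,\dots,m$ will be *players*, and level $m+1=n-2$ will be a *referee*.

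### 1) A game with passes

A discrete move is a string in $\{0,1\}^N$ or a pass. For a full play $\pi=(\pi_1,\dots,\pi_m)$, define $\mathrm{win}_{m+1}(\pi)$ as follows.

- If the last pass is at position $l$, it is true exactly when $m+1-l$ is odd.
- If there is no pass, it equals $\neg\varphi(\pi)$ for odd $m$ and $\varphi(\pi)$ for even $m$.

Define $\mathrm{win}_k(\pi_{<k})$ to be true when some string $z$ makes $\mathrm{win}_{k+1}(\pi_{<k},z)$ false. Then $\mathrm{win}_1$ is the truth value of the sentence. Downward induction also gives:

**(P)** If the last pass in $\pi_{<k}$ is at position $l$, then $\mathrm{win}_k(\pi_{<k})$ holds exactly when $k-l$ is odd.

In particular, a pass makes the next player win.

The real moves are

$$
p_k=(t_k,z_k/K)\quad(k<m),\qquad p_m=(t_m,z_m/K,v/K).
$$

Here $t_k$ is a scalar *flag*, $z_k\in\mathbb R^N$, $v$ is a certificate specified below, and $K=N+\dim v$. If $t_k=1$ and the other entries $z_k,v$ are Boolean, then $\|p_k\|^2\le2$. A sequence of moves is *bounded* if each has norm at most $30$.

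Let $\gamma=1/200$. The *readings* of a real move are defined as follows.

- A string $z$ is a reading if $\|(t_k,z_k)-(1,z)\|_\infty\le\gamma$.
- A pass is a reading if $(t_k,z_k)\notin\{1\}\times\{0,1\}^N$.

Every move has a reading, and at most one of its readings is a string. The *canonical* reading is the string within distance $\gamma/2$ if there is one, and a pass otherwise. Sequences are read move by move.

**Lemma 1 (Tests).** In polynomial time one can construct rational quadratics $g_1,\dots,g_J$ in $p=(p_1,\dots,p_m)$ and a rational $\kappa\in(0,10^{-6})$ such that, for bounded $p$:

(T1) If $\mathrm{win}_{m+1}$ is false on the canonical reading, then some Boolean choice of $v$ makes all $g_j\le0$.

(T2) If all $g_j\le2\kappa$, then $\mathrm{win}_{m+1}$ is false on some reading.

*Proof.* For each coordinate $\eta$ of each $(t_k,z_k)$, introduce three bits $a_0,a_1,a_*$. They are intended to say that $\eta$ is within $\gamma/2$ of $0$, of $1$, or of neither.

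A polynomial-size circuit checks that exactly one bit of each triple is set. It decodes move $k$ as a string if $t_k$ is marked $1$ and no coordinate of $z_k$ is marked $*$, and as a pass otherwise. It then checks that $\mathrm{win}_{m+1}$ is false. Convert this circuit to a 3-CNF formula in the standard way, with one variable per gate. Let $v$ list all variables of the formula.

With $\Gamma=(31K)^2$, the tests $g_j\le0$ are:

- $\pm a(1-a)\le0$ for each entry $a$ of $v$;
- $1-(\text{sum of the literals})\le0$ for each clause;
- for each $\eta$ and each $b\in\{0,1\}$,
$$\tfrac{\gamma^2}4a_*\le(\eta-b)^2\le\tfrac{\gamma^2}4+\Gamma(1-a_b).$$

Since $|\eta|\le30K$, the intended bits prove (T1).

For (T2), set $\kappa=\gamma^2/(8\Gamma)$. Every entry of $v$ is within $4\kappa$ of a bit. The rounded vector satisfies every clause because $14\kappa<1$. If $a_b$ rounds to $1$, then $(\eta-b)^2\le\gamma^2/4+4\kappa\Gamma+2\kappa\le\gamma^2$. If $a_*$ rounds to $1$, then $(\eta-b)^2>0$ for both values of $b$. So the decoded play is a reading. ∎

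### 2) A referee built from one ball

**Lemma 2 (Referee).** In polynomial time one can construct a rational convex quadratic $\Theta(p,\xi,\omega)$, where $\omega$ has a distinguished coordinate $\omega_*$, and a rational affine function $t_{m+1}(\xi)=1-5\xi_{0,1}$ of one coordinate of $\xi$, with these properties.

The function $\Theta(p,\xi,\cdot)$ has a unique minimizer $\omega(p,\xi)$ on the unit ball. For every $p$, the function

$$
\xi\mapsto\|\xi\|^2+\omega_*(p,\xi) \tag{6}
$$

attains its minimum, and every minimizer has $|t_{m+1}|\le6$. If $p$ is bounded, every minimizer also satisfies

- $t_{m+1}\le0$ if all $g_j(p)\le0$;
- $|t_{m+1}-1|\le\gamma$ if some $g_j(p)>2\kappa$.

*Proof. Step 1: tests as comparisons of norms.* Apply $ab=(\frac{a+b}2)^2-(\frac{a-b}2)^2$ to each monomial. This writes $g_j-\kappa=\|U_j\|^2-\|U_j'\|^2$ with rational affine maps $U_j,U_j'$ of equal length.

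Let $b_0=(H,U_1',\dots,U_J')$, and obtain $b_j$ from $b_0$ by replacing $U_j'$ with $U_j$. Choose the positive integer $H$ so that, for bounded $p$, the remaining coordinates of every $b_j$ have norm at most $H/2$. Then

$$
\|b_j\|^2-\|b_0\|^2=g_j-\kappa,\qquad H\le\|b_j\|\le\tfrac98H. \tag{7}
$$

*Step 2: tangent lines.* For $j=0,\dots,J$, let $\tau_j=\frac23+\frac j{12J}$ and

$$
r_j=\frac{\tau_j^2+2\tau_j-1}{1+\tau_j^2},\qquad
\rho_j=\frac{1+\tau_j^2}{1+2\tau_j-\tau_j^2}.
$$

These rational numbers satisfy $r_j^2=2-\rho_j^{-2}$ and $0.53\le r_j\le0.68$. As a function of $\tau$, the second expression has derivative $2r\rho^2/(1+\tau^2)>0.3$ on this range. Distinct $\rho_j$ therefore differ by at least $1/(40J)$. Put

$$
\lambda_j=\frac{\rho_j^2}{1-\rho_j^2},\quad
q_j=\frac{(1-\rho_j^2)^2}{2\rho_j},\quad
h_j=\lambda_j(2\lambda_j+1),\quad
\ell_j(\lambda)=q_j(h_j+\lambda).
$$

The line $\ell_j$ is tangent at $\lambda_j$ to the concave function $\rho=\sqrt{\lambda/(\lambda+1)}$. Substituting $\lambda=\rho^2/(1-\rho^2)$ gives

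$$
\ell_j(\lambda)-\rho=(\rho-\rho_j)^2\,\frac{1+2\rho\rho_j+\rho_j^2}{2\rho_j(1-\rho^2)}\ge(\rho-\rho_j)^2 . \tag{8}
$$

*Step 3: exactly tied choices.* Let $u=(u_0,\dots,u_J)$ and $\omega=(\omega_*,\omega_0,\dots,\omega_J)$, with blocks of the same length as $b_j$. Define

$$
\Theta=-\omega_*+\sum_{j=0}^J\frac{h_j}2\Big\|\omega_j-\frac{u_j}{q_jh_j}\Big\|^2 .
$$

On the unit ball, the optimality conditions with multiplier $\lambda$ are $\omega_*=1/\lambda$ and $\omega_j=u_j/\ell_j(\lambda)$. Hence $\lambda\ge1$ and $\|\omega\|=1$. The minimizer is unique and depends continuously on $u$.

Write $\rho=\sqrt{\lambda/(\lambda+1)}\in[2^{-1/2},1)$. Then

$$
1-\omega_*=2-\rho^{-2}=\rho^2(1-\lambda^{-2})=\rho^2\sum_j\frac{\|u_j\|^2}{\ell_j(\lambda)^2}.
$$

Combining this with (8) gives

$$
G(u):=\|u\|^2+\omega_*-1=\sum_j\|u_j\|^2\Big(1-\frac{\rho^2}{\ell_j(\lambda)^2}\Big)
\ge\frac12\sum_j(\rho-\rho_j)^2\|u_j\|^2. \tag{9}
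$$

Let $Z_j$ be the sphere of radius $r_j$ in block $j$, with the other blocks zero. On $Z_j$ the multiplier is $\lambda_j$, so $G=0$ there.

*Step 4: breaking the ties.* Let $\beta(p)=(b_0/r_0,\dots,b_J/r_J)$ and $P=3H(J+1)$. For bounded $p$, we have $\|\beta\|\le P$. Set

$$
\zeta=\frac{\kappa}{4HP},\qquad \varepsilon=\Big(\frac{\zeta}{500P^2}\Big)^2,\qquad u=\xi+\varepsilon\beta(p).
$$

This defines $\Theta(p,\xi,\omega)$, which is jointly convex. Let $\xi_{0,1}$ be the first coordinate of block $0$.

Since $0<\omega_*\le1$, the continuous function (6) has minimizers. They all satisfy $\|\xi\|\le1$, and so $|t_{m+1}|\le6$.

Now let $p$ be bounded. Up to a term independent of $\xi$, (6) equals $G(u)-2\varepsilon\langle u,\beta\rangle$. The maximum of $\langle\cdot,\beta\rangle$ over $\bigcup_jZ_j$ is $B:=\max_j\|b_j\|\ge1$. So a minimizer satisfies

$$
0\le G(u)\le2\varepsilon(\langle u,\beta\rangle-B).
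$$

It follows that $\langle u,\beta\rangle\ge B$, that $1/P\le\|u\|\le2$, and that $G(u)\le4\varepsilon P$.

Choose $i$ with $\rho_i$ nearest to $\rho$. For $j\ne i$ we have $|\rho-\rho_j|\ge1/(80J)$. Thus (9) gives

$$
|\rho-\rho_i|\le\sqrt{8\varepsilon P^3},\qquad
\sum_{j\ne i}\|u_j\|^2\le51200J^2\varepsilon P .
$$

Moreover,

$$
\big|\|u\|^2-r_i^2\big|=|G(u)+\rho_i^{-2}-\rho^{-2}|\le4\varepsilon P+6|\rho-\rho_i|.
$$

The distance from $u$ to $Z_i$ is at most $2(\sum_{j\ne i}\|u_j\|^2)^{1/2}+\big|\|u\|-r_i\big|$. By these estimates, it is at most $500P^2\sqrt\varepsilon=\zeta$. A nearest point $u^\circ\in Z_i$ therefore satisfies

$$
\|\xi-u^\circ\|\le2\zeta,\qquad \|b_i\|\ge\langle u^\circ,\beta\rangle\ge B-\frac\kappa{4H}. \tag{10}
$$

Suppose some $g_j>2\kappa$. By (7), $\|b_j\|-\|b_0\|\ge\kappa/(3H)$, so (10) forces $i\ne0$. Then $|\xi_{0,1}|\le2\zeta\le\gamma/5$, as required.

Suppose instead that all $g_j\le0$. Then $\|b_0\|-\|b_j\|\ge\kappa/(3H)$ for all $j\ge1$, so $i=0$. Write $u_0^\circ=r_0\nu$ with $\|\nu\|=1$. By (10),

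$$
0.99H\le\langle\nu,b_0\rangle\le\nu_1H+H/2 .
$$

Hence $\xi_{0,1}\ge0.53\cdot0.49-2\zeta\ge1/5$, and $t_{m+1}\le0$. All the numbers used have polynomial bit length. ∎

### 3) The instance

Choose powers of two

$$
s_{m+1}\in[\tfrac12,1]\cdot\sqrt\delta,\qquad s_k\in[\tfrac12,1]\cdot\sqrt{s_{k+1}/50}\quad(k\le m).
$$

Induction gives $s_k\ge\delta^{2^{k-m-2}}/200$. In particular,

$$
s_1^2\ge\delta^{2^{3-n}}/40000. \tag{11}
$$

Put $x_k=s_kp_k$ for $k\le m$ and $x_{m+1}=s_{m+1}\xi$. Let $x_{n-1}$ and $x_n$ have the same shape as $\omega$. Define

$$
\begin{aligned}
f_k&=s_k^2\big(\|p_k\|^2+10\,t_{k+1}\big)\qquad(k\le m),\\
f_{n-2}&=s_{m+1}^2\big(\|\xi\|^2+x_{n-1,*}/\delta\big),\\
f_{n-1}&=\|x_{n-1}-x_n\|^2+\sigma\,\Theta(p,\xi,x_n/\delta),\\
f_n&=\|x_n\|^2 .
\end{aligned}
$$

Choose the rational $\sigma>0$ so small that the term it multiplies contributes at most $1$ to the Hessian norm, and to the value and gradient norm at $0$. The lower-level objectives are split evenly among the workers, and each $f_{1,j}$ equals $f_1$.

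For $k\le n-2$, the function $f_k$ is $\|x_k\|^2$ plus an affine function of one coordinate of $x_{k+1}$, with slope at most $1$ in absolute value. Downward induction shows that every exact response is zero. Each $F_i$ is $\|x_i\|^2$ plus a term independent of $x_i$. This proves items 1 and 2 of the theorem.

In the soft problem, $x_n$ ranges over the ball of radius $\delta$. Hence $A_{n-1}=\{\delta\,\omega(p,\xi)\}$.

For $k\le n-2$, the tolerance $\delta_{k+1}$ only subtracts a known constant from $V_k$. Deeper levels matter only through the nonemptiness of their response sets, which Lemmas 2 and 3 establish. Therefore the referee minimizes (6), and $V_k=s_k^2\Phi_k-\text{const}$ for $k\le m$, where

$$
\Phi_k(p_{\le k})=\|p_k\|^2+10\inf\{t_{k+1}:\text{responses of level }k+1\}.
$$

### 4) Correctness

Call a bounded history $p_{<k}$ *won* if $\mathrm{win}_k$ is true on all its readings, and *lost* if it is false on all of them. Call $p_k$ *good* if $\Phi_k\le\inf\Phi_k+0.1$.

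**Lemma 3.** Let $1\le k\le m$. For every history, $\inf\Phi_k$ is finite and good moves have norm at most $30$. Moreover:

- If the history is won, then $\inf\Phi_k\le7$ and good moves have $|t_k-1|\le\gamma$.
- If the history is lost, then $\inf\Phi_k\ge9.95$ and good moves have $t_k\le\frac12$.

Responses exist and satisfy the same bounds as good moves.

*Proof.* We use downward induction on $k$. The last assertion follows from the others, since good moves form a bounded set and the bounds are closed conditions.

Responses of level $k+1$ have $|t_{k+1}|\le30$. Thus $\Phi_k\le300$ at $p_k=0$, while $\Phi_k\ge\|p_k\|^2-300$ everywhere. This proves the first assertion, and we may restrict attention to $\|p_k\|\le30$.

We use the following fact.

**(F)** If $p_{\le k}$ is won for level $k+1$, then all responses have $|t_{k+1}-1|\le\gamma$.

For $k<m$, this is the induction hypothesis. For $k=m$, (T2) shows that some $g_j>2\kappa$, and Lemma 2 applies.

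Suppose $p_{<k}$ is won. It has at most one reading without passes. If that reading exists, choose a string $z$ witnessing $\mathrm{win}_k$ for it. Otherwise choose any string $z$. By (P), this $z$ witnesses $\mathrm{win}_k$ for every reading.

Play $(t_k,z_k)=(1,z)$, whose only reading is $z$. If $k<m$, the extended history is lost for level $k+1$. If $k=m$, choose $v$ by (T1) and apply Lemma 2. In both cases all responses have $t_{k+1}\le\frac12$, so $\inf\Phi_k\le2+5=7$.

A move with $|t_k-1|>\gamma$ can only be read as a pass. By (P) and (F), it costs at least $10(1-\gamma)=9.95$. It is therefore not good.

Suppose $p_{<k}$ is lost. Then every extension is won for level $k+1$: for string readings by the definition of $\mathrm{win}_k$, and for passes by (P). By (F),

$$
\big|\Phi_k-\|p_k\|^2-10\big|\le0.05 .
$$

So $\inf\Phi_k\ge9.95$, and good moves have $\|p_k\|^2\le0.2$. Hence $t_k\le\frac12$. ∎

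The empty history is won if the sentence is true and lost otherwise. By (11), accuracy $10^{-6}\delta^{2^{3-n}}$ for $V_1$ gives accuracy better than $0.1$ for $\Phi_1$. An estimate of the value separates $7$ from $9.95$. An approximately optimal $x_1$ reveals the answer through $t_1$. This proves Theorem 2. ∎

## Appendix C: Detailed Proofs for Theorem 3

Let $m=n-2$, $N=d-n$ and $\delta=\delta_n$. Take a maximal $\frac12$-separated subset $\mathcal C$ of the unit ball of $\mathbb R^N$. Comparing volumes gives $|\mathcal C|\ge2^N$.

The two workers hold sets $X,Y\subseteq\mathcal C$. Deciding whether they intersect needs $\Omega(|\mathcal C|)$ bits, even with randomization [17], [18]. The first worker can simulate the server, so this bound applies to our network.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/25,\infty)$. Put

$$
\psi_X(z)=\sum_{c\in X}\chi(\|z-c\|^2),
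$$

and define $\psi_Y$ likewise. The summands have disjoint supports. So $0\le\psi_X\le1$, and its gradient and Hessian norms are bounded independently of $N$.

The moves are $p_k=t_k\in\mathbb R$ for $k<m$ and $p_m=(t_m,z)\in\mathbb R^{1+N}$. The variables $x_{n-1},x_n$ are scalars. Define

$$
\psi(p)=\psi_X(z)+\psi_Y(z)+\sum_{k=1}^m\chi\big((t_k-1)^2\big)-m-\tfrac32 .
$$

Set $s_{m+1}=\delta$ and $s_k=\sqrt{s_{k+1}/5}$, so that $s_1^2\ge\delta^{2^{3-n}}/25$. With $x_k=s_kp_k$ and $t_{m+1}=(1+x_{n-1}/\delta)/2$, let

$$
\begin{aligned}
f_k&=s_k^2\big(\|p_k\|^2-5t_{k+1}\big)\qquad(k\le m),\\
f_{n-1}&=(x_{n-1}-x_n)^2-\sigma\,\psi(p)\sin x_n,\\
f_n&=x_n^2 .
\end{aligned}
$$

The second worker holds the lower-level term containing $\psi_Y$, and the first holds the other lower-level terms. Both hold $f_1$. For small $\sigma>0$, depending only on $n$ and $\delta$, Assumption 1 holds with $L=5$, $\mu=2$. All exact responses are zero.

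In the soft problem, level $n-1$ responds with $t_{m+1}=1$ if $\psi>0$ and with $t_{m+1}=0$ if $\psi<0$. Always $t_{m+1}\in[0,1]$. As in Appendix B, $V_k=s_k^2\Phi_k-\text{const}$, now with

$$
\Phi_k=\|p_k\|^2-5\sup\{t_{k+1}:\text{responses of level }k+1\}.
$$

Comparison with $p_k=0$ shows inductively that responses exist and have norm at most $15$.

Call a history *dead* if $X\cap Y=\emptyset$ or if it contains a flag with $|t_l-1|\ge\frac15$. Every completion of a dead history has $\psi\le-\frac12$. By downward induction, after a dead history $\Phi_k=\|p_k\|^2$ and every response has flag $0$. In particular, if $X\cap Y=\emptyset$, then $\Phi_1=\|p_1\|^2$.

Now suppose $c\in X\cap Y$. We claim that after the history $t_1=\dots=t_{k-1}=1$, we have $\inf\Phi_k\le-3$, and every move with $\Phi_k<0$ has $t_k>\frac45$.

The second statement holds because a move with $|t_k-1|\ge\frac15$ makes the history dead and so has $\Phi_k\ge0$. For the first, argue downward. If $k=m$, the move $(1,c)$ gives $\psi=\frac12$ and $\Phi_m\le2-5$. If $k<m$, the move $t_k=1$ leads by induction to $t_{k+1}\ge\frac45$, so $\Phi_k\le1-4$.

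Accuracy $\delta^{2^{3-n}}/50$ for $V_1$ gives accuracy $\frac12$ for $\Phi_1$. An estimate of the value separates $0$ from $-3$. An approximately optimal point has $t_1\le2^{-1/2}<\frac45$ when the sets are disjoint, and $t_1>\frac45$ otherwise. Either output decides disjointness. ∎

## Appendix D: Detailed Proofs for Proposition 1 and Remark 1

*Proof of Proposition 1.* We use the following result of Grigoriev and Pasechnik [19, Thm. 1.2, Cor. 1.6]. If $Q$ is a quadratic map with a fixed number of components, emptiness of $\{X:P(Q(X))=0\}$ is decidable in time polynomial in the dimension, the degree of $P$, and the bit size of the data.

It suffices to treat $n=3$. Write $x_3=y_3(x_1,x_2)+w$ in the problem of level $2$. For fixed $w$, that problem is strongly convex in $x_2$, with an affine minimizer $a(x_1,w)$. Eliminating $x_2$ leaves

$$
\min_{\|w\|\le\delta_3}\ \tfrac12w^\top Dw+\langle b(x_1),w\rangle ,
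$$

with $D$ constant and $b$ affine. If $\delta_3=0$, then $w=0$. Otherwise, by [20], a feasible $w$ is optimal exactly when some $\lambda\ge\max\{0,-\lambda_{\min}(D)\}$ satisfies

$$
\lambda(\delta_3^2-\|w\|^2)=0,\qquad
\|Dw+b\|^2+2\lambda\langle w,Dw+b\rangle+\lambda^2\|w\|^2=0 .
$$

The number $\lambda_{\min}(D)$ is specified by the characteristic polynomial of $D$ and a rational isolating interval. Add the conditions $\|x_2-a(x_1,w)\|^2\le\delta_2^2$ and $\|x_3-y_3(x_1,x_2)\|^2\le\delta_3^2$, and the bound on $f_1$. Introducing squared slack variables and summing the squares of all equations gives the required form. ∎

*Proof of Remark 1.* In Appendix A, define $W$ by a maximum. Inequality (5) still bounds $W(t)-W(0)$ from below, and the rest is unchanged.

In Appendix B, use

$$
f_{n-1}=\tfrac12\|x_{n-1}\|^2-\langle x_{n-1},x_n\rangle-\delta^2\Theta(p,\xi,x_n/\delta).
$$

The parameters $h_j$ and $1/q_j$ are bounded by absolute constants, $s_k\ge\sqrt\delta/200$, and $\varepsilon P\le1$. Hence Assumption 1 holds with absolute constants, and the exact responses remain zero.

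This function is strongly convex in $x_{n-1}$ and concave in $x_n$. The point $x_{n-1}=x_n=\delta\,\omega(p,\xi)$ is a saddle point for $\|x_n\|\le\delta$, with multiplier $\lambda-1\ge0$. So level $n-1$ has the same response as before. Lemmas 2 and 3 bound all responses, so their proofs also apply with a supremum in $\Phi_k$. ∎
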